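\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\e}{\mathrm{e}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Aff}{\mathrm{Aff}}

\begin{document}
\title{Fast DFT Computation for Signals with Approximately Symmetric Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a signal of length $N$ have $k$ nonzero DFT coefficients, at known frequencies. We show that, for every $N$, these coefficients can be computed exactly from $O(k)$ samples in $O(k\log k)$ operations whenever the frequencies fill a constant fraction of an orbit of an $O(1)$-approximate group of invertible affine maps. The algorithm is prepared in advance for the given frequencies, and its preparation is not counted. The result holds for a larger group of tree symmetries, on any finite abelian group. It covers homogeneous sets, sets with a sumset of size $O(k)$, and sets of units with a product set of size $O(k)$.

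We prove the same bounds for every linear congruential sequence of frequencies, invertible or not. This settles the case of the powers of two, left open by Pochimireddy, Siripuram and Osgood. As a partial converse, at prime length a Fourier submatrix can be a rescaled convolution of linear size only if a constant fraction of its frequencies is additively or multiplicatively structured.
\end{abstract}

\section{Introduction}
The Discrete Fourier Transform (DFT) of length $N$ can be evaluated in $O(N\log N)$ operations for every $N$. Three classical ideas lead to such bounds. Cooley and Tukey \cite{CT} split the transform along subgroups, Bluestein \cite{Bl} turns it into an additive convolution, and Rader \cite{Ra} turns it into a multiplicative one. If only $k$ coefficients are nonzero and their locations $J$ are known, one would like to pay only for a transform of length $k$.

Pochimireddy, Siripuram and Osgood \cite{PSO} asked which supports $J$ admit an exact algorithm with $O(k\log k)$ operations, and called these \emph{Fourier computable}. For $N=2^M$ they extended the radix-2 algorithm to \emph{homogeneous} sets, whose tree of residues modulo $2,4,8,\ldots$ branches uniformly at each level. For sets with a small sumset they obtained $O(k\log^2k)$. They showed that their method does not help for
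\[
J^\star=\{1,2,4,\ldots,2^{M-1}\},
\]
left its complexity open, and suggested that Fourier computability is tied to additive structure. Their method needs subgroups of small index, so it also says nothing when $N$ is a large prime. This leads to the following question.
\begin{quote}
What do homogeneous sets and additively structured sets have in common that makes the DFT fast, and which other supports, at which lengths, have it too?
\end{quote}

The common property that we identify is symmetry. A homogeneous set is an orbit of a group of automorphisms of the residue tree. A set with a small sumset is a large part of an orbit of an \emph{approximate} group of translations. Our main theorem says that any large part of an orbit of an approximate group is Fourier computable, provided that the maps preserve the residue tree and act affinely on the children of each node. The maps need not commute, and the constants do not depend on $N$. All maps $j\mapsto aj+b$ with $a$ a unit qualify. Thus multiplicative structure is as good as additive structure, even though sets with multiplicative structure can have sumsets of size about $k^2/2$.

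The algorithm descends the residue tree and uses a version of Bluestein's or Rader's idea at each level. On an approximately symmetric set, each use costs a constant factor in oversampling. There can be as many as $\log k$ branching levels, so these factors could multiply to a power of $k$. The main step is to prove that they do not. At all but a bounded number of levels the approximate symmetry can be replaced by an exact one, which needs no oversampling.

\section{Problem setup}
Write $\e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Let $G=\Z_{N_1}\times\cdots\times\Z_{N_d}$ and $\chi(j,t)=\e(\sum_l j_lt_l/N_l)$. The main case is $G=\Z_N$. A signal with frequency support in $J\subseteq G$ has the form
\[
f(t)=\sum_{j\in J}x_j\,\chi(j,t),\qquad t\in G,
\]
and its DFT coefficients are the numbers $|G|x_j$. We put $k=|J|$ and assume $k\ge2$.

\begin{defn}\emph{(Structured-DFT algorithm)}
An algorithm for $J$ reads $f$ at a fixed set of points and returns $(x_j)_{j\in J}$ exactly, for every $f$ as above. It is a fixed sequence of additions and multiplications by complex constants, and its complexity is the number of these operations.
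\end{defn}

The sample points and the constants may depend on $J$, and finding them is not charged. This is the model used for singleton families in \cite{PSO}. Arithmetic is exact, and only Proposition \ref{prop:star} makes a claim about noise. A class of supports is \emph{Fourier computable} if its members have algorithms of complexity $O(k\log k)$, with one constant for the whole class.

\begin{defn}\emph{(Approximate groups)}
A finite subset $P$ of a group is a \emph{$K$-approximate group} if $1\in P=P^{-1}$ and $P^2=\{gh:g,h\in P\}$ is covered by $K$ left translates of $P$.
\end{defn}

The symmetries we allow are the \emph{locally affine} permutations of $G$, defined in Section \ref{sec:trees} relative to a composition series of $G$. They include all translations of $G$, all invertible affine maps of $\Z_N$, and all automorphisms of the residue tree of $\Z_{2^M}$.

\begin{defn}\emph{(Symmetric supports)}
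The set $J$ is \emph{$K$-symmetric} if, for some composition series, there are a $K$-approximate group $P$ of locally affine permutations and a point $j_0\in G$ with
\[
J\subseteq Pj_0\qquad\text{and}\qquad |Pj_0|\le K|J|.
\]
\end{defn}

\subsection{Key results}
\begin{enumerate}[(i)]
\item For fixed $K$, the $K$-symmetric supports in all finite abelian groups are Fourier computable from $O(k)$ samples (Theorem \ref{thm:main}).
\item This includes, for every $N$, all sets of units $J\subseteq\Z_N^\times$ with $|J\cdot J|\le K|J|$. It also includes all sets with $|J+J|\le K|J|$, which removes a factor $\log k$ and the restriction on $N$ from the corresponding result of \cite{PSO} (Corollary \ref{cor:doubling}).
\item Any $k$ consecutive distinct terms of a sequence $j_{r+1}=aj_r+c\bmod N$ are Fourier computable, uniformly in $N$, $a$ and $c$ (Theorem \ref{thm:lcg}). Here $a$ need not be a unit.
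\item For $N=2^M$, the $O(1)$-symmetric supports are exactly those with $\log k+O(1)$ pivots, in the terminology of \cite{PSO} (Corollary \ref{cor:pivots}).
\item At prime length, if a Fourier submatrix with at least $k$ rows and with columns $J$ is a rescaled convolution of size $O(k)$, then a constant fraction of $J$ is additively or multiplicatively structured (Theorem \ref{thm:converse}).
\end{enumerate}

We do not decide whether every support is Fourier computable. The unions and random subsets treated in \cite{PSO} are not covered by (i) in general.

\subsection{An example result}
\begin{proposition}\label{prop:star}
For $N=2^M$, the support $J^\star$ has an algorithm with $k+1$ samples and $O(k\log k)$ operations, where $k=M$. If each sample is perturbed by at most $\varepsilon$, each computed $x_j$ changes by at most $6\varepsilon$.
\end{proposition}

The idea is to dilate the sample points instead of shifting them. Write $f(t)=\sum_{r<M}x_r\e(2^rt/N)$ and $h_n=\e(2^{-n-1})-1$. Then
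\begin{equation}\label{eq:star}
f(2^{M-1-q})-f(0)=\sum_{r\le q}h_{q-r}\,x_r,\qquad 0\le q<M.
\end{equation}
This is a triangular Toeplitz system with diagonal entry $h_0=-2$. It is solved by one multiplication with the truncated inverse of the power series $\sum h_nz^n$. The error bound is proved in the appendix, as are all later results.

\section{Related work}
The closest work is \cite{PSO}. We take from it the problem, congruence trees, and the idea of sampling on a sum of small sets, one for each level. Theorem \ref{thm:tree} extends its generalized radix-2 algorithm. Our count of exceptional levels compares exponential with polynomial growth, as does its count of the pivots of a generalized arithmetic progression. The numerical stability of that approach is studied in \cite{Stab}.

Every support in $\Z_N$ can be handled from $k$ consecutive samples in $O(k\log^2k)$ operations, by a fast transposed Vandermonde solver \cite{KL}. For an arithmetic progression of frequencies this drops to $O(k\log k)$ \cite{BS}. A recent preprint \cite{OA} computes the full DFT of length $n$ in $O(n(\log n)^{1-\delta})$ exact operations, with $\delta=10^{-13}$. Used inside the Vandermonde solver, it lowers the general bound only to $O(k(\log k)^{2-\delta})$.

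Sparse Fourier algorithms in one dimension \cite{HIKP,Kap} need no structure in the support, but their output is approximate. For arbitrary dimension, the exact algorithms of \cite{KVZ,BKM} take at least quadratic time in $k$.

Our steps at prime length build on \cite{Bl} and \cite{Ra}. Recovering a coefficient from dilated copies of one weighted sum also appears in the arithmetic Fourier transform \cite{TS}. The hashing in Lemma \ref{lem:conv} is Ruzsa's modelling argument \cite{TV}. Lemma \ref{lem:count} consists of standard orbit--stabilizer estimates, and Lemma \ref{lem:prime} is a form of the known description of approximate subgroups of the affine group; see \cite{Hel}. The one deep tool is the theorem of Breuillard, Green and Tao \cite{BGT}, which is needed only when the symmetries do not commute.

\section{Notation and review of useful results}\label{sec:review}
Logarithms are to base $2$, and $p$ denotes a prime. Constants in $O_K(\cdot)$ depend only on $K$.
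\begin{enumerate}
\item \emph{(Dense transforms)} A DFT or a cyclic convolution of any length $n\ge2$ costs $O(n\log n)$ operations \cite{CT,Bl}.

\item \emph{(Chebotar\"ev's theorem \cite{Tao})} Every square submatrix of $(\e(ct/p))_{c,t\in\Fp}$ is invertible.

\item \emph{(Pl\"unnecke--Ruzsa and Ruzsa covering \cite{TV})} If $X$ is a finite subset of an abelian group and $|X+X|\le K|X|$, then $|rX-sX|\le K^{r+s}|X|$ for the iterated sumsets. Moreover, $X-X$ is a $K^5$-approximate group.

\item \emph{(Structure of approximate groups \cite[Theorem 1.6]{BGT})} For every $K$-approximate group $P$ there are a subgroup $\Lambda$ of the ambient group and a normal subgroup $H$ of $\Lambda$ with the following properties: $P$ is covered by $O_K(1)$ left cosets of $\Lambda$, the quotient $\Lambda/H$ is nilpotent of class $O_K(1)$, and $H\subseteq P^4$. If the elements of $P$ commute, take $\Lambda=\langle P\rangle$ and $H=\{1\}$.

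\item \emph{(Nilpotent groups)} In a nilpotent group of class at most $c$, every subgroup is reached from the whole group by a chain of $c$ subgroups, each normal in the previous one. The products of $L$ factors taken from a set of $s$ elements have at most $CL^C$ values, where $C$ depends only on $c$ and $s$ \cite{Wolf}.

\item \emph{(Schreier's lemma)} Let $B=B^{-1}$ contain $1$ and generate a group $S$. If $S_1$ is a normal subgroup with $B^2S_1=S$, then $B^5\cap S_1$ generates $S_1$.

\item \emph{(The affine group)} Let $\Aff(p)$ be the group of maps $c\mapsto\alpha c+\beta$ of $\Fp$ with $\alpha\ne0$. The centralizer of a nontrivial translation is the group of translations. Every other nonidentity element has a unique fixed point, and its centralizer is the stabilizer of that point. A subgroup with a nontrivial translation contains all translations. A nontrivial subgroup without one embeds in $\Fp^\times$, so it is cyclic and has a unique fixed point.
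\end{enumerate}

\section{Preliminary observations}
We begin with prime length, where there are no subgroups to split along.

\subsection{Convolution on sets with few differences}
\begin{lemma}\label{lem:conv}
Let $U,V$ be nonempty subsets of a finite cyclic group, and let $D=|(U+V)-(U+V)|$. The convolution of a fixed function on $U$ with an input function on $V$ can be computed by two DFTs of length $O(D)$ and $O(D)$ further operations.
\end{lemma}

\subsection{Sample sets that serve all affine images}
The same sample points will later have to serve many nodes of a tree at once. This motivates the next definition.

\begin{defn}\emph{(Resolving sets)}
A set $T\subseteq\Fp$ \emph{resolves} $X\subseteq\Fp$ \emph{at rate $\kappa$} if, for all $\alpha\ne0$ and $\beta$, the coefficients of
\[
y(t)=\sum_{c\in X}x_c\,\e\big((\alpha c+\beta)t/p\big)
\]
can be computed from $(y(t))_{t\in T}$ in at most $\kappa|T|\log|T|$ operations. The constants may depend on $\alpha$ and $\beta$.
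\end{defn}

Necessarily $|T|\ge|X|$, and $T$ also resolves every affine image of $X$. For a singleton $X$ we always use $T=\{0\}$, which needs no operations.

Call a nonempty $X\subseteq\Fp$ an \emph{exact orbit} if it is an orbit of a subgroup of $\Aff(p)$. Call it \emph{$K$-additive} if $|X+X|\le K|X|$. Call it \emph{$K$-multiplicative} if, for some $b$, the set $Y=(X-b)\setminus\{0\}$ is nonempty and $|Y\cdot Y|\le K|Y|$.

\begin{lemma}\label{lem:resolve}
\begin{enumerate}[(a)]
\item An exact orbit $X$ is resolved at rate $O(1)$ by a set of size $|X|$.
\item A $K$-additive or $K$-multiplicative set $X$ is resolved at rate $O(K^{10})$ by a set of size at most $2K^3|X|$.
\end{enumerate}
\end{lemma}

For (b), we choose weights that pass one frequency and annihilate the others. Symmetry moves these weights to every other frequency, so all the weighted sums together form one convolution.

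\begin{remark}
At prime length, Lemma \ref{lem:resolve}(b) is already a complete algorithm, with polynomial dependence on $K$. Its cost is that of two dense DFTs of length $O(K^{10}k)$, plus linear work. Using \cite{OA} for these gives $o(k\log k)$ operations for fixed $K$. The same improvement applies to $J^\star$.
\end{remark}

\section{Congruence trees}\label{sec:trees}
Fix a composition series
\[
G=G_0\supset G_1\supset\cdots\supset G_m=\{0\},\qquad [G_{i-1}:G_i]=p_i\text{ prime}.
\]
The nodes at level $i$ of the \emph{congruence tree} are the cosets of $G_i$. The children of a node are the cosets at the next level that it contains. For $\Z_{2^M}$ this is the tree of \cite{PSO}.

Choose $u_i\in G_{i-1}\setminus G_i$ for each $i$, and a point $o_v$ in each node $v$. The children of a node $v$ at level $i-1$ are
\[
v[c]=o_v+cu_i+G_i,\qquad c\in\mathbb F_{p_i}.
\]
We call $c$ the \emph{label} of the child. Other choices of $u_i$ and $o_v$ change the labels by an affine map.

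\begin{defn}\emph{(Locally affine permutations)}
A permutation $g$ of $G$ is \emph{locally affine} if it maps each node to a node at the same level and, for each node $v$ at level $i-1$, the induced map from the labels below $v$ to the labels below $gv$ lies in $\Aff(p_i)$. These permutations form a group $\A$.
\end{defn}

A translation of $G$ translates the labels. A group automorphism that preserves every $G_i$ acts on each $G_{i-1}/G_i$ by a nonzero scalar. Both therefore lie in $\A$. Since multiplication by a unit preserves every subgroup of $\Z_N$, all invertible affine maps of $\Z_N$ lie in $\A$. When every $p_i$ is $2$, every automorphism of the tree lies in $\A$.

\begin{defn}\emph{(Models)}
A sequence of nonempty sets $X_i\subseteq\mathbb F_{p_i}$, $1\le i\le m$, is a \emph{model} for $J$ if the following holds for each $i$ and each node $v$ at level $i-1$. The labels of the children of $v$ that meet $J$ lie in an affine image of $X_i$. The affine map may depend on $v$.
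\end{defn}

\section{Computing the DFT from a model}
The character of $G_{i-1}$ that is trivial on $G_i$ and sends $u_i$ to $\e(1/p_i)$ extends to $G$. So there is $\tau_i\in G$ with
\[
\chi(j,\tau_i)=1\quad(j\in G_i),\qquad \chi(u_i,\tau_i)=\e(1/p_i).
\]
Given sets $T_i\subseteq\mathbb F_{p_i}$, viewed as sets of integers in $[0,p_i)$, we sample $f$ at the points
\begin{equation}\label{eq:pattern}
t_1\tau_1+\cdots+t_m\tau_m,\qquad t_i\in T_i.
\end{equation}

\begin{theorem}\label{thm:tree}
Let $(X_i)$ be a model for $J$, and let $T_i$ resolve $X_i$ at rate $\kappa$ for each $i$. Put $n=\prod_i|T_i|$. Then $J$ has an algorithm that uses the at most $n$ samples \eqref{eq:pattern} and at most $(\kappa+1)\,n\log n$ operations.
\end{theorem}

The oversampling factors $|T_i|/|X_i|$ multiply in $n$. To get $n=O(k)$ from Lemma \ref{lem:resolve}, we need a model with $\prod_i|X_i|=O(k)$ in which almost every $X_i$ is an exact orbit.

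\section{From symmetry to a fast DFT}
\subsection{The congruence tree of a symmetric support}
Let $P\subseteq\A$ be a $K$-approximate group and let $j_0\in G$. Write $v_i$ for the node at level $i$ that contains $j_0$, and $\Gamma_i$ for its stabilizer in $\A$. Then $\A=\Gamma_0\supseteq\cdots\supseteq\Gamma_m$. Put $P_i=P^2\cap\Gamma_i$.

For $Q\subseteq\A$, the symbol $Qv_i$ denotes the set of nodes $\{gv_i:g\in Q\}$. In particular, $Pv_i$ is the set of nodes at level $i$ that meet $Pj_0$.

\begin{lemma}\label{lem:count}
Let $n\ge1$ and $0\le a\le b\le m$.
\begin{enumerate}[(a)]
\item For every subgroup $\Gamma$, the set $P^n\cap\Gamma$ is covered by $K^{n-1}$ sets $\gamma(P^2\cap\Gamma)$ with $\gamma\in\Gamma$. This holds in any ambient group.
\item $|(P^n\cap\Gamma_a)v_b|\le K^{n+1}|P_a|/|P_b|$.
\item $|P_0|/|P_m|\le K^4|Pj_0|$.
\item If $Q=Q^{-1}\subseteq\A$ and $g\in Q$, the nodes of $Qv_b$ below $gv_a$ lie in $g(Q^2\cap\Gamma_a)v_b$.
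\end{enumerate}
\end{lemma}

By (d), one level of the tree is governed by an orbit of an approximate subgroup of $\Aff(p_i)$. Such orbits are covered by Lemma \ref{lem:resolve}(b).

\begin{lemma}\label{lem:prime}
If $Q\subseteq\Aff(p)$ is a $K$-approximate group and $c\in\Fp$, then $Qc$ is $O_K(1)$-additive or $O_K(1)$-multiplicative.
\end{lemma}

We can afford to use this at only boundedly many levels. For the others we use a dichotomy: within a bounded number of steps, an orbit either closes up or doubles.

\begin{lemma}\label{lem:growth}
Let a finite group $S$ act on a set containing a point $v$. Let $B=B^{-1}$ generate $S$. Suppose that $B$ contains a normal subgroup $H$ of $S$ such that $S/H$ is nilpotent of class at most $c$. Then, with $n=9^c$,
\[
B^nv=Sv\qquad\text{or}\qquad |B^nv|\ge2|Bv|.
\]
\end{lemma}

Doublings in disjoint ranges of levels multiply, while a nilpotent group grows only polynomially. So there can be only a few of them.

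\begin{lemma}\label{lem:blocks}
There are $n_0=O_K(1)$ and a set of $O_K(1)$ \emph{exceptional} levels with the following property. If $a<b$ and none of the levels $a+1,\ldots,b$ is exceptional, then some subgroup $S\le\Gamma_a$ satisfies
\begin{equation}\label{eq:closed}
P_av_b\subseteq Sv_b\subseteq(P^{n_0}\cap\Gamma_a)v_b.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:structure}
Every $K$-symmetric support $J$ has a model $(X_i)$ with $\prod_i|X_i|=O_K(k)$ in which all but $O_K(1)$ of the $X_i$ are exact orbits. Each remaining $X_i$ is $O_K(1)$-additive or $O_K(1)$-multiplicative.
\end{theorem}

\begin{theorem}\label{thm:main}
For every $K$ there is a constant $C(K)$ such that every $K$-symmetric support of size $k$, in any finite abelian group, has an algorithm with at most $C(K)k$ samples and at most $C(K)k\log k$ operations. If the support is an orbit of a subgroup of $\A$, then $k$ samples and $O(k\log k)$ operations suffice.
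\end{theorem}

The constant $C(K)$ is ineffective, because the constants in \cite{BGT} are. When the symmetries commute, the proof is effective.

\subsection{Small sumsets and small product sets}
\begin{corollary}\label{cor:doubling}
Suppose that $J\subseteq G$ and $|J+J|\le K|J|$, or that $J\subseteq\Z_N^\times$ and $|J\cdot J|\le K|J|$. Then $J$ has an algorithm with $O_K(k)$ samples and $O_K(k\log k)$ operations.
\end{corollary}

For example, when $N$ is coprime to $6$, this applies to $\{2^r3^s:0\le r<R,\ 0\le s<S\}$ whenever these residues are distinct.

For $N=2^M$, a \emph{pivot} of $J$ is a level at which some node has two children that meet $J$ \cite{PSO}. At these lengths our class has a simple description.

\begin{corollary}\label{cor:pivots}
A $K$-symmetric set $J\subseteq\Z_{2^M}$ has at most $\log k+O_K(1)$ pivots. A set with at most $\log k+c$ pivots is $2^c$-symmetric.
\end{corollary}

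\subsection{Linear congruential sequences}
The set $J^\star$ has $k-1$ pivots, so it is not $O(1)$-symmetric. It is an orbit of the map $j\mapsto2j$, which is not invertible. For a single affine map of $\Z_N$, the argument of \eqref{eq:star} combines with Theorem \ref{thm:main} to remove the need for invertibility.

\begin{theorem}\label{thm:lcg}
Let $N,a,c$ be arbitrary, and let $j_0,\ldots,j_{k-1}\in\Z_N$ be distinct with $j_{r+1}=aj_r+c$. Then $\{j_0,\ldots,j_{k-1}\}$ has an algorithm with $O(k)$ samples and $O(k\log k)$ operations. The constants are absolute.
\end{theorem}

\section{Converse results}
At prime length, our algorithms rest on two ways of seeing a Fourier submatrix as a convolution. We show that there is essentially no third way.

\begin{defn}\emph{(Rescaled convolutions)}
Let $I,J\subseteq\Fp$ with $|I|\ge|J|=k$. The pair $(I,J)$ is a \emph{$K$-convolution} if there are an abelian group $Z$, maps $\phi:I\to Z$ and $\psi:J\to Z$, and complex functions $\alpha,\beta,h$ such that $|\phi(I)+\psi(J)|\le Kk$ and
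\[
\e(tj/p)=\alpha(t)\,\beta(j)\,h\big(\phi(t)+\psi(j)\big)\qquad(t\in I,\ j\in J).
\]
\end{defn}

If $p$ is odd and $|J+J|\le Kk$, the identity $2tj=(t+j)^2-t^2-j^2$ makes $(J,J)$ a $K$-convolution. If $b\notin J$ and $|(J-b)\cdot(J-b)|\le Kk$, the identity $tj=tb+t(j-b)$ makes $(J-b,J)$ a $K$-convolution, with $Z=\Fp^\times$.

\begin{theorem}\label{thm:converse}
Let $(I,J)$ be a $K$-convolution with $k\ge4K^3$. Then there is $J'\subseteq J$ with $|J'|\ge k/(2K^3)$ such that
\[
|J'-J'|\le Kk,\qquad\text{or}\qquad |(J'-b)/(J'-b)|\le Kk\ \text{ for some }b\notin J'.
\]
\end{theorem}

This theorem restricts one way of factoring the Fourier submatrix. It is not a lower bound for general algorithms.

\section{Conclusion and future work}
Approximate symmetry under locally affine maps gives an exact $O(k\log k)$ DFT at every length and in every dimension, once the algorithm has been prepared for the support. Homogeneity, additive structure and multiplicative structure are three instances of this condition. The powers of two are Fourier computable as well.

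Several questions remain. We do not know whether $C(K)$ can be taken polynomial in $K$. We have not bounded the cost of preparation, or the noise amplification outside Proposition \ref{prop:star}. We also do not know whether Theorem \ref{thm:lcg} extends to several commuting maps that are not all invertible.

\appendix
\subsection{Proof of Proposition \ref{prop:star}}
The algorithm was given after \eqref{eq:star}. For the error bound, let $h(z)=\sum_{n\ge0}h_nz^n$. We have $1+h_{n-1}=(1+h_n)^2$ for $n\ge0$, with $h_{-1}=0$. Hence
\[
(1-z/2)\,h(z)=-\tfrac12\sum_{n\ge0}h_n^2z^n.
\]
The constant term on the right is $-2$. The other coefficients have total absolute value
\[
\sum_{n\ge1}\big(1-\cos(\pi/2^n)\big)\le1+\pi^2/24<3/2.
\]
By the geometric series, the coefficients of $1/h(z)$ have total absolute value at most $(3/2)/(2-3/2)=3$. Each left side of \eqref{eq:star} changes by at most $2\varepsilon$, so each output changes by at most $6\varepsilon$. \hfill$\blacksquare$

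\subsection{Proof of Lemma \ref{lem:conv}}
Identify the group with $\Z_n$, and lift $U$ and $V$ to integers in $[0,n)$. Let $S$ be their sumset in $\Z$. Since $S-S\subset(-2n,2n)$, we have $|S-S|\le4D$.

Let $L$ be a power of two in $[32D,64D)$. For a nonzero integer $s$, the set of $\theta\in[0,1)$ for which $\theta s$ is within $4/L$ of an integer has measure $8/L$. Fewer than $4D$ elements of $S-S$ are nonzero, so some $\theta$ avoids all of these sets.

Put $\phi(u)=\lfloor L\theta u\rfloor\bmod L$. Distinct elements of $S$ have images at circular distance at least $3$. The same holds for $U$ and for $V$, whose differences lie in $S-S$. Also,
\[
\phi(u)+\phi(v)\in\{\phi(u+v)-1,\ \phi(u+v)\}.
\]
Move both functions to $\Z_L$ by $\phi$ and convolve them there. The DFT of the fixed function is precomputed, so this takes two DFTs. The integer convolution at $s\in S$ is the sum of the entries at $\phi(s)-1$ and $\phi(s)$. Finally, add up the values at integers that agree modulo $n$. \hfill$\blacksquare$

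\subsection{Proof of Lemma \ref{lem:resolve}}
Assume $|X|\ge2$. Multiplying $y(t)$ by $\e(-\beta t/p)$ reduces to $\beta=0$. We may also replace $X$ by an affine image.

(a) By item 7 of Section \ref{sec:review}, we may assume that $X=\Fp$ or that $X=\langle\gamma\rangle\le\Fp^\times$. Take $T=X$. In the first case, apply an inverse DFT. In the second, the matrix to be inverted is $(\e(\alpha\gamma^{r-s}/p))_{r,s}$. It is circulant, and it is invertible by Chebotar\"ev's theorem. Its inverse is therefore one cyclic convolution.

(b) By (a) we may assume that $p$ is odd. We may also assume $K\le|X|$.

\emph{Additive case.} Take $T=W=X-X$, of size at most $K^2|X|$. By Chebotar\"ev's theorem there is a function $w$ on $W$ such that, for $c\in W$, the sum $\sum_{t\in W}w(t)\e(\alpha ct/p)$ is $1$ if $c=0$ and $0$ otherwise. Thus, for $c\in X$,
\[
x_c=\sum_{t\in W}w(t)\,y(t)\,\e(-\alpha ct/p)=\frac1{\rho(c)}\sum_{t\in W}\rho(c-t)\,\frac{w(t)y(t)}{\rho(t)}.
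\]
Here $\rho(u)=\e(2^{-1}\alpha u^2/p)$, with $2^{-1}$ taken in $\Fp$. Apply Lemma \ref{lem:conv} with $U=X-W$ and $V=W$. Then $D=|5X-5X|\le K^{10}|X|$.

\emph{Multiplicative case.} Translate so that $X\subseteq Y\cup\{0\}$. Put $W=Y/Y$ and $T=(W/Y)\cup\{0\}$, of size at most $K^3|Y|+1$. By Chebotar\"ev's theorem there is a function $w$ on $W\cup\{0\}$ such that, for $c\in W\cup\{0\}$, the sum $\sum_tw(t)\e(\alpha ct/p)$ is $1$ if $c=1$ and $0$ otherwise. Thus, for $c\in Y$,
\[
x_c=w(0)\,y(0)+\sum_{t\in W}w(t)\,y(t/c).
\]
The last sum is the convolution, in the cyclic group $\Fp^\times$, of $w$ on $W$ with $s\mapsto y(1/s)$ on $Y/W$. Lemma \ref{lem:conv} applies with $D\le K^{10}|Y|$. If $0\in X$, then $x_0=y(0)-\sum_{c\in Y}x_c$.

In both cases the cost is $O(K^{10}|X|\log|X|)$, and $|X|\le|T|$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:tree}}
For a node $v$, let $f_v(t)=\sum_{j\in J\cap v}x_j\chi(j,t)$. After stage $i$ the algorithm holds $f_v(s)$ for every node $v$ at level $i$ that meets $J$, and every $s=\sum_{l>i}t_l\tau_l$ with $t_l\in T_l$. For $i=0$ these are the samples. For $i=m$ they are the values $f_{\{j\}}(0)=x_j$.

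Let $v$ be a node at level $i-1$ that meets $J$, and fix $s=\sum_{l>i}t_l\tau_l$. By the choice of $\tau_i$,
\[
\overline{\chi(o_v,t\tau_i)}\;f_v(s+t\tau_i)=\sum_cf_{v[c]}(s)\,\e(ct/p_i),\qquad t\in T_i.
\]
The left side is known after stage $i-1$, at the cost of $|T_i|$ multiplications. The labels that contribute on the right lie in an affine image of $X_i$. So all the values $f_{v[c]}(s)$ are obtained in at most $(\kappa+1)|T_i|\log|T_i|$ operations. If $T_i=\{0\}$, nothing has to be computed.

There are at most $\prod_{l<i}|X_l|\le\prod_{l<i}|T_l|$ choices of $v$, and at most $\prod_{l>i}|T_l|$ choices of $s$. Stage $i$ therefore costs at most $(\kappa+1)n\log|T_i|$. Summing over $i$ gives the bound. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:count}}
(a) By induction, $P^n$ is covered by $K^{n-1}$ sets $gP$. If $gP\cap\Gamma$ contains an element $\gamma$, then $gP\cap\Gamma\subseteq\gamma(P^2\cap\Gamma)$.

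(b) Choose one $g\in P^n\cap\Gamma_a$ for each node of $(P^n\cap\Gamma_a)v_b$. The sets $gP_b$ are disjoint and lie in $P^{n+2}\cap\Gamma_a$. By (a), the latter has at most $K^{n+1}|P_a|$ elements.

(c) Each fibre of the map $g\mapsto gj_0$ on $P_0=P^2$ lies in a translate of $P^4\cap\Gamma_m$. Hence $|P_0|\le K^3|P_m|\,|P^2j_0|\le K^4|P_m|\,|Pj_0|$.

(d) If $g'\in Q$ and $g'v_b$ lies below $gv_a$, then $g'v_a=gv_a$. So $g^{-1}g'\in Q^2\cap\Gamma_a$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:prime}}
Put $X=Qc$ and assume $|X|\ge2$. Take $\Lambda$ and $H$ for $Q$ from item 4 of Section \ref{sec:review}. If $H$ contains a nontrivial translation, then $p\le|Q^4c|\le K^3|X|$, so $X$ is $K^3$-additive.

Otherwise, $\Lambda$ lies in a group $Z$ that is either the group of translations or the stabilizer of a point $b$. Indeed, if $H$ is nontrivial, then $\Lambda$ preserves the unique fixed point of $H$. If $H$ is trivial, then $\Lambda$ is nilpotent, so it is trivial or centralizes a nonidentity element.

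Since $Q=Q^{-1}$, it is covered by $\ell=O_K(1)$ right cosets $Zg_1,\ldots,Zg_\ell$ with $g_r\in Q$. Put $D=Q^2\cap Z$ and $c_r=g_rc$. Then
\[
X\subseteq Dc_1\cup\cdots\cup Dc_\ell,\qquad |D^2|\le K^3|D|,
\]
where the inequality is Lemma \ref{lem:count}(a). The group $Z$ acts freely away from its fixed point, if it has one. Since $|X|\ge2$, some $c_r$ is not fixed by $Z$. For this $r$,
\[
|D|=|Dc_r|\le|Q^3c|\le K^2|X|.
\]
If $Z$ consists of translations, then $|X+X|\le\ell^2|D^2|\le\ell^2K^5|X|$. If $Z$ fixes $b$, the same bound holds for $|Y\cdot Y|$, where $Y=(X-b)\setminus\{0\}$ has at least $|X|/2$ elements. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:growth}}
Let $\Sigma$ be the stabilizer of $v$. By item 5 of Section \ref{sec:review}, there is a chain $S=S_0\trianglerighteq S_1\trianglerighteq\cdots\trianglerighteq S_c=H\Sigma$. It satisfies
\begin{equation}\label{eq:bottom}
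\Sigma\le S_c\qquad\text{and}\qquad S_cv\subseteq Bv.
\end{equation}
We prove the dichotomy by induction on $c$, for any such chain satisfying \eqref{eq:bottom} and any generating set with $1\in B=B^{-1}$. For $c=0$ we have $Bv=Sv$.

Let $c\ge1$. Let $\pi:S\to S/S_1$ be the quotient map, and put $B_1=B^5\cap S_1$. Two elements of $B$ in the same coset of $S_1$ differ by an element of $B_1$. Also, since $\Sigma\le S_1$, the sets $gS_1v$ are disjoint for distinct cosets $gS_1$. These two facts give
\begin{equation}\label{eq:fibres}
|Bv|\le|\pi(B)|\,|B_1v|,\qquad |B^{r+5s}v|\ge|\pi(B)^r|\,|B_1^sv|\quad(r,s\ge1).
\end{equation}

Suppose first that $\pi(B)^2\ne S/S_1$. Then there is $g\in\pi(B)^3\setminus\pi(B)^2$. The sets $\pi(B)$ and $g\pi(B)$ are disjoint, so $|\pi(B)^4|\ge2|\pi(B)|$. By \eqref{eq:fibres}, $|B^9v|\ge2|Bv|$.

Now suppose that $\pi(B)^2=S/S_1$. By Schreier's lemma, $B_1$ generates $S_1$. If $g\in B$ and $gv\in S_cv$, then $g\in S_c$, because $\Sigma\le S_c$. Hence $S_cv\subseteq B_1v$, and the induction hypothesis applies to $S_1$ and $B_1$. Put $s=9^{c-1}$. If $B_1^sv=S_1v$, then $Sv=B^2S_1v=B^{2+5s}v$. If instead $|B_1^sv|\ge2|B_1v|$, then \eqref{eq:fibres} gives $|B^{1+5s}v|\ge2|Bv|$.

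All the exponents are at most $9^c$, and both alternatives persist when the exponent grows. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:blocks}}
Take $\Lambda$ and $H$ for $P$ from item 4 of Section \ref{sec:review}, with $\Lambda/H$ of class at most $c=O_K(1)$. Put
\[
n=9^c,\qquad B=P^4\cap\Lambda,\qquad B_a=B^2\cap\Gamma_a,\qquad S_a=\langle B_a\rangle.
\]

\emph{Step 1: polynomial growth.} By Lemma \ref{lem:count}(a), $B^2\subseteq EB$ for some $E\subseteq\Lambda$ with $|E|\le K^7$. Hence $B^L\subseteq E^{L-1}B$. By item 5 of Section \ref{sec:review}, the number of cosets of $H$ that meet $E^{L-1}$ is bounded by a polynomial in $L$ depending only on $K$. Also $HB\subseteq B^2\subseteq EB$. So there is $C=O_K(1)$ such that, for every node $w$ and every $L\ge1$,
\begin{equation}\label{eq:poly}
|B^Lw|\le CL^C|Bw|.
\end{equation}

\emph{Step 2: the levels where an orbit fails to close.} Put $a_0=0$. Given $a_r$, let $a_{r+1}$ be the least $b>a_r$ with $B_{a_r}^nv_b\ne S_{a_r}v_b$. Stop when there is no such $b$, and let $a_R$ be the last level obtained.

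The normal subgroup $H\cap S_a$ of $S_a$ lies in $H\cap\Gamma_a\subseteq B_a$, and the quotient by it embeds in $\Lambda/H$. So Lemma \ref{lem:growth} applies and gives
\[
|B_{a_r}^nv_{a_{r+1}}|\ge2\,|B_{a_r}v_{a_{r+1}}|\qquad(0\le r<R).
\]
Suppose $R\ge1$ and let $w=v_{a_R}$. Lemma \ref{lem:count}(d), applied to $B$ at each $a_r$, gives
\[
|Bw|\le\prod_{r<R}|B_{a_r}v_{a_{r+1}}|.
\]
In the other direction, choose for each $r$ one representative $g_r\in B_{a_r}^n$ for each node of $B_{a_r}^nv_{a_{r+1}}$. The ancestor of $g_0g_1\cdots g_{R-1}w$ at level $a_{r+1}$ is $g_0\cdots g_rv_{a_{r+1}}$. So the node $g_0g_1\cdots g_{R-1}w$ determines $g_0,g_1,\ldots$ in turn. It follows that
\[
|B^{2nR}w|\ge\prod_{r<R}|B_{a_r}^nv_{a_{r+1}}|\ge2^R|Bw|.
\]
By \eqref{eq:poly}, $2^R\le C(2nR)^C$. Hence $R=O_K(1)$.

\emph{Step 3: the exceptional levels.} Let $\mathcal C_i$ be the set of right cosets of $\Lambda$ that meet $P_i$. The symmetric set $P^2$ is covered by $O_K(1)$ left cosets, so $|\mathcal C_0|=O_K(1)$. The sets $\mathcal C_i$ decrease with $i$. Call $i$ exceptional if $i\in\{a_1,\ldots,a_R\}$ or $\mathcal C_i\ne\mathcal C_{i-1}$. There are $O_K(1)$ such levels.

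Suppose that none of $a+1,\ldots,b$ is exceptional. Let $r$ be largest with $a_r\le a$, and put $S=S_{a_r}\cap\Gamma_a$. By construction, $S_{a_r}v_b=B_{a_r}^nv_b$. So each node of $Sv_b$ equals $gv_b$ for some $g\in B_{a_r}^n\subseteq P^{8n}$. That node lies below $v_a$, so $g\in\Gamma_a$. This is the second inclusion in \eqref{eq:closed}, with $n_0=8n$.

For the first inclusion, let $g\in P_a$. Since $\mathcal C_a=\mathcal C_b$, there is $g'\in P_b$ with $h=gg'^{-1}\in\Lambda$. Then $h\in B\cap\Gamma_a\subseteq S$, and $gv_b=hg'v_b=hv_b$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:structure}}
A model for $Pj_0$ is also a model for $J$. Split the levels $1,\ldots,m$ into the exceptional levels and the maximal runs of other levels. There are $O_K(1)$ pieces.

\emph{An exceptional level $i$.} Let $X_i$ be the set of labels of the nodes $P_{i-1}v_i$. By Lemma \ref{lem:count}(d), for $g\in P$ the children of $gv_{i-1}$ that meet $Pj_0$ lie in $gP_{i-1}v_i$. Since $g$ is locally affine, their labels lie in an affine image of $X_i$.

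The action of $\Gamma_{i-1}$ on the labels below $v_{i-1}$ is a homomorphism to $\Aff(p_i)$. By Lemma \ref{lem:count}(a), $P_{i-1}$ is a $K^3$-approximate group, and so is its image. By Lemma \ref{lem:prime}, $X_i$ is $O_K(1)$-additive or $O_K(1)$-multiplicative. By Lemma \ref{lem:count}(b),
\[
|X_i|\le K^3|P_{i-1}|/|P_i|.
\]

\emph{A run $a+1,\ldots,b$.} Take $S$ from Lemma \ref{lem:blocks}. For $a<i\le b$, let $X_i$ be the set of labels of $(S\cap\Gamma_{i-1})v_i$. This is an exact orbit.

Let $v$ be a node at level $i-1$ that meets $Pj_0$. Its ancestor at level $a$ is $gv_a$ for some $g\in P$. By Lemma \ref{lem:count}(d) and \eqref{eq:closed}, all nodes of $Pv_b$ below that ancestor lie in $gSv_b$. Thus $v=gsv_{i-1}$ for some $s\in S$, and the children of $v$ that meet $Pj_0$ lie in $gs(S\cap\Gamma_{i-1})v_i$. Their labels lie in an affine image of $X_i$.

By the orbit--stabilizer theorem, \eqref{eq:closed} and Lemma \ref{lem:count}(b),
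\[
\prod_{a<i\le b}|X_i|=\prod_{a<i\le b}[S\cap\Gamma_{i-1}:S\cap\Gamma_i]=|Sv_b|\le K^{n_0+1}|P_a|/|P_b|.
\]

Multiply the bounds over all pieces. The ratios telescope, so $\prod_i|X_i|=O_K(|P_0|/|P_m|)$. By Lemma \ref{lem:count}(c), $|P_0|/|P_m|\le K^5k$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}
Take the model of Theorem \ref{thm:structure} and the resolving sets of Lemma \ref{lem:resolve}. Every rate is $O_K(1)$. We have $|T_i|=|X_i|$ except at $O_K(1)$ levels, where $|T_i|=O_K(|X_i|)$. So $n=\prod_i|T_i|=O_K(k)$, and Theorem \ref{thm:tree} gives the first claim.

If $J=Sj_0$ for a subgroup $S\le\A$, treat all the levels as one run in the previous proof, with $P=S$. Then every $X_i$ is an exact orbit, and $n=\prod_i|X_i|=k$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:doubling}}
Let $P$ consist of the translations by $J-J$ in the first case, and of the multiplications by $J/J$ in the second. By item 3 of Section \ref{sec:review}, $P$ is a $K^5$-approximate group with $|P|\le K^2k$. For any $j_0\in J$ we have $J\subseteq Pj_0$. So $J$ is $K^5$-symmetric, and Theorem \ref{thm:main} applies. \hfill$\blacksquare$

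\subsection{Proof of Corollary \ref{cor:pivots}}
Each pivot forces $|X_i|=2$ at the next level of any model. So Theorem \ref{thm:structure} gives the first claim.

For the second, enlarge $J$ to a set $J_1$, working down from the root. At each pivot, keep both children of every kept node. At the other levels keep one child, namely the one that meets $J$ if there is one. Then $J\subseteq J_1$ and $|J_1|\le2^ck$.

By induction from the leaves, the subtrees below any two kept nodes at the same level are isomorphic by a map that respects the kept nodes. Thus two kept siblings can be exchanged by a tree automorphism that preserves $J_1$. Successive exchanges carry any element of $J_1$ to any other. So $J_1$ is an orbit of a subgroup of $\A$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lcg}}
Write $x_r$ for the coefficient at $j_r$. Factor $N=N'N''$, where every prime factor of $N'$ divides $a$, and $N''$ is coprime to $a$.

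Modulo $N'$, the element $1-a$ is a unit, so the recurrence has a fixed point $b$. Thus $j_r\equiv b+a^ru\pmod{N'}$, with $u=j_0-b$. Let $\ell\ge0$ be least with $a^\ell u\equiv0\pmod{N'}$. Put
\[
y(s)=\e(-bs/N')\,f(N''s)=\sum_{r<k}x_r\,\e(a^rus/N').
\]
For $0\le q<\min(\ell,k)$,
\[
y(a^{\ell-1-q})-y(0)=\sum_{r\le q}h_{q-r}\,x_r,\qquad h_n=\e(a^{\ell-1-n}u/N')-1.
\]
Here $h_0\ne0$ by the choice of $\ell$. Solving this triangular Toeplitz system gives $x_r$ for all $r<\min(\ell,k)$, in $O(k\log k)$ operations. If $\ell\ge k$, we are done.

Otherwise, consider the signal $s\mapsto f(N's)=\sum_rx_r\e(j_rs/N'')$ on $\Z_{N''}$. There the map $\varphi(j)=aj+c$ is invertible, and $P=\{\varphi^r:|r|<k\}$ is a $2$-approximate group. The support of this signal lies in $Pj_0$, which has fewer than $2k$ points. By Theorem \ref{thm:main}, or trivially if $|Pj_0|=1$, we obtain for each residue modulo $N''$ the sum of the $x_r$ with $j_r$ in that residue class.

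The frequencies $j_r$ with $r\ge\ell$ agree modulo $N'$, so they are distinct modulo $N''$. Subtracting the known coefficients from the sums therefore gives the remaining ones. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:converse}}
The values of $\alpha$, $\beta$ and $h$ that occur are nonzero. No two rows or columns of $(\e(tj/p))_{t\in I,j\in J}$ are proportional, so $\phi$ and $\psi$ are injective. In particular $K\ge1$.

By the pigeonhole principle, there is $z\in Z$ such that
\[
W=\psi(J)\cap(z-\phi(I))
\]
has at least $k/K$ elements. Also $W-W\subseteq\phi(I)+\psi(J)-z$, so $|W-W|\le Kk$.

For $y\in W$, define $j_y\in J$ and $t_y\in I$ by $\psi(j_y)=y$ and $\phi(t_y)=z-y$. For $x,x',y,y'\in W$,
\[
\e\big((t_x-t_{x'})(j_y-j_{y'})/p\big)=\frac{h(z+y-x)\,h(z+y'-x')}{h(z+y'-x)\,h(z+y-x')}.
\]
The right side is unchanged when $x,x',y,y'$ are all shifted by the same $d\in Z$. Let $W_d=\{y\in W:y+d\in W\}$. For $x,x',y,y'\in W_d$ we obtain, in $\Fp$,
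\[
(t_x-t_{x'})(j_y-j_{y'})=(t_{x+d}-t_{x'+d})(j_{y+d}-j_{y'+d}).
\]
If $|W_d|\ge2$, fix $x\ne x'$ and $y'$ in this identity. It shows that there is a unique $g_d\in\Aff(p)$ with
\[
j_{y+d}=g_d(j_y)\qquad\text{for all }y\in W_d.
\]

Since $\sum_{d\ne0}|W_d|=|W|(|W|-1)$, some $d\ne0$ satisfies
\[
|W_d|\ge\frac{|W|^2}{2Kk}\ge\frac{k}{2K^3}\ge2.
\]
Fix this $d$ and put $J'=\{j_y:y\in W_d\}$. The map $g_d$ fixes no point of $J'$.

Let $y\ne y'$ lie in $W_d$, and put $d'=y'-y$. Both $y$ and $y+d$ lie in $W_{d'}$, so $g_{d'}$ is defined, and $g_{d'}(j_y)=j_{y'}$. The maps $g_dg_{d'}$ and $g_{d'}g_d$ have the same slope, and both send $j_y$ to $j_{y'+d}$. They are therefore equal, so $g_{d'}$ centralizes $g_d$.

If $g_d$ is a translation, so is $g_{d'}$, and $j_{y'}-j_y$ depends only on $d'$. Otherwise $g_d$ has a fixed point $b\notin J'$. Then $g_{d'}$ also fixes $b$, and $(j_{y'}-b)/(j_y-b)$ depends only on $d'$. In either case, counting also $y=y'$, there are at most $|W-W|\le Kk$ values. \hfill$\blacksquare$

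\end{document}
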